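# On the Sharp Limits of Weak-to-Strong Generalization under $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a strong student is trained on the predictions of a weak teacher. Yao et al. (2025a) showed that under an $f$-divergence loss, the student's risk $b$, the teacher's risk $a$ and their disagreement $\varepsilon$ satisfy $|b-a|=\mathcal O(\sqrt\varepsilon)$. We prove the stronger inequality $|\sqrt b-\sqrt a|\le K_f\sqrt\varepsilon$ with the best possible constant, and we characterize the losses for which no bound on likelihood ratios is needed. For every power divergence, including KL, reverse KL, Hellinger and $\chi^2$, we determine the exact smallest and largest student risk, given the teacher's risk, the range of its likelihood ratio and the disagreement. Two-class problems are always extremal, and their form changes at the Hellinger order. Finally, we improve the fourth-root sample terms of the earlier analysis to $\sqrt{\mathcal C_{\mathcal F_s}/n}$, $\ln(2/\delta)/n$ and $I(\theta;Z)/n$, and show that each of these orders is optimal.

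## 1 Introduction

Aligning a model that is more capable than its supervisors requires learning from imperfect labels. Weak-to-strong generalization (Burns et al., 2023) models this situation by fine-tuning a strong student $G^{sw}$ on the outputs of a weak teacher $G^w$ and evaluating it against the ground truth $G^\star$.

Yao et al. (2025a) analyze this procedure for an $f$-divergence risk $R_f$. Their main result, Theorem 4.1, is

$$\big|R_f(G^{sw},G^\star)-R_f(G^w,G^\star)\big|=\mathcal O\Big(\sqrt{R_f(G^{sw},G^w)}\Big).\tag{1}$$

They deduce finite-sample versions with error terms of order $n^{-1/4}$. The right side of (1) does not decrease with the teacher's risk, and its hidden constant grows as any of the three models becomes confident. This leaves a basic question open: *exactly how much better, or worse, than its teacher can a student be?*

Write $a$ for the teacher's risk, $b$ for the student's risk and $\varepsilon$ for their disagreement. We prove the following.

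1. For general $f$, $|\sqrt b-\sqrt a|\le K_f\sqrt\varepsilon$ with an optimal constant $K_f$ (Theorem 4.1). This implies (1). For the standard losses it needs no assumption on the student.
2. Inequality (1) holds with a constant depending only on $f$ if and only if $|f'(u)|=\mathcal O(|1-u^{-1/2}|)$ (Theorem 4.2).
3. For the power divergence of every real order, the best possible lower and upper bounds on $b$ are given by explicit two-class problems (Theorem 4.3).
4. The exponent $1/4$ improves to $1/2$ in the complexity term, and to $1$ in the confidence and mutual-information terms. These exponents are optimal (Section 4.3).

## 2 Related Work

**Weak-to-strong generalization.** A KL version of (1) appears in Yao et al. (2025b). To our knowledge, (1) has remained the best W2SG bound of this kind for general $f$. Other work guarantees a gain from additional structure, such as projection onto a convex class (Charikar et al., 2024; Mulgund and Pabbaraju, 2025), closeness to a posterior mean teacher (Xu et al., 2026), or random features (Oliveira and Paquette, 2026). Our bounds concern arbitrary students. For squared loss, the analogue of Theorem 4.1 is the triangle inequality in $L^2$, which He and Huang (2026, Proposition 1) use as a sharp transfer bound.

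**$f$-Divergence.** Sharp inequalities between divergences of *two* distributions are well developed (Harremoës and Vajda, 2011; Guntuboyina et al., 2014; Sason and Verdú, 2016). Sason (2026) solves one such moment problem and finds Bernoulli extremizers. W2SG involves *three* distributions. In that setting, some divergences are squared metrics (Endres and Schindelin, 2003; Vajda, 2009), and Rényi divergences satisfy a weak triangle inequality that mixes different orders (Mironov, 2017). Hirche and Tomamichel (2023) give continuity bounds in terms of total variation, and Xiao et al. (2026) find the sharp KL triangle inequality among Gaussians. For KL and a *fixed* teacher, the smallest student risk is the error exponent of Hoeffding (1965). Theorem 4.3 optimizes over the teacher as well, for every order and with no parametric assumption.

Several of our tools are classical. Minkowski's inequality is the usual route to metric divergences. The rare-class construction and the function $\kappa$ in Table 1 come from Sason and Verdú (2016), whose comparison of KL with reverse KL is the case $G^{sw}=G^\star$ of our KL bound. Lemma A.2 is a Chebyshev-system argument (Karlin and Studden, 1966). Theorem 4.4 combines the change of measure of Xu and Raginsky (2017) with the fast-rate device of Catoni (2007).

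## 3 Preliminaries

### 3.1 Classification via $f$-Divergence Losses

A model maps each input $x\sim\mathcal P$ to a probability vector with $k$ positive entries.

**Definition 3.1 (Regular generator and disagreement).** A convex differentiable function $f:(0,\infty)\to\mathbb R$ is *regular* if $f(1)=f'(1)=0$ and $f''(1)$ exists and is positive. Put
$$\mathrm D_f(P\|Q)=\sum_iQ_if(P_i/Q_i),\qquad R_f(G,G')=\mathbb E_{x\sim\mathcal P}\,\mathrm D_f(G(x)\|G'(x)).$$
We write $\hat R_f$ for the corresponding average over $n$ i.i.d. inputs.

The condition $f'(1)=0$ is a normalization, since adding a multiple of $u-1$ to $f(u)$ leaves $\mathrm D_f$ unchanged. It makes $f$ nonnegative. Six of the seven losses listed by Yao et al. (2025a) have regular generators. The seventh, total variation, is a metric and satisfies $|b-a|\le\varepsilon$.

**Definition 3.2 (Power divergence).** For $\alpha\in\mathbb R$, let $f_\alpha$ be the regular generator with $f_\alpha''(u)=u^{\alpha-2}$. Thus
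$$f_0(u)=u-1-\ln u,\qquad f_1(u)=u\ln u-u+1,\qquad f_\alpha(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)}\quad(\alpha\ne0,1).$$

Up to scaling, the orders $0,\frac12,1,2$ give reverse KL, squared Hellinger, KL and Pearson $\chi^2$. In particular, $R_{f_0}(G^{sw},G^w)$ is the usual cross-entropy training loss minus the teacher's entropy.

### 3.2 Weak-to-Strong Generalization

A *problem* consists of a data distribution $\mathcal P$, a number of classes $k$, and three models $G^\star,G^w,G^{sw}$. Draw $x\sim\mathcal P$ and then a class $i\sim G^\star(x)$, and define
$$t=\frac{[G^w(x)]_i}{[G^\star(x)]_i},\qquad s=\frac{[G^{sw}(x)]_i}{[G^\star(x)]_i}.$$
Then $\mathbb Et=\mathbb Es=1$, and
$$\begin{aligned}a&:=R_f(G^w,G^\star)=\mathbb Ef(t),\\ b&:=R_f(G^{sw},G^\star)=\mathbb Ef(s),\\ \varepsilon&:=R_f(G^{sw},G^w)=\mathbb E[tf(s/t)].\end{aligned}\tag{2}$$
We assume that $a$ and $\varepsilon$ are finite.

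In the *binary problem* $(p,q,r)$, the student, teacher and truth make the constant predictions $(p,1-p)$, $(q,1-q)$ and $(r,1-r)$. Put
$$d(p\|q)=qf\Big(\frac pq\Big)+(1-q)f\Big(\frac{1-p}{1-q}\Big),$$
with boundary values defined by limits. The binary problem has $a=d(q\|r)$, $b=d(p\|r)$ and $\varepsilon=d(p\|q)$.

## 4 Theoretical Analysis

### 4.1 Sharp Limitations of $f$-Divergence Losses

For intervals $\mathcal I,\mathcal J\subseteq(0,\infty)$ that contain $1$ in their interiors, define
$$K_f(\mathcal I,\mathcal J)=\sup_{t\in\mathcal I,\ s\in\mathcal J,\ s\ne t}\frac{|\sqrt{f(s)}-\sqrt{f(t)}|}{\sqrt{tf(s/t)}}.\tag{3}$$

**Theorem 4.1 (Proved in Appendix B.1).** *Let $f$ be regular. Then $K=K_f(\mathcal I,\mathcal J)$ is the smallest constant such that every problem with $t\in\mathcal I$ and $s\in\mathcal J$ satisfies*
$$\Big|\sqrt{R_f(G^{sw},G^\star)}-\sqrt{R_f(G^w,G^\star)}\Big|\le K\sqrt{R_f(G^{sw},G^w)}.\tag{4}$$
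*It is finite when $\mathcal I$ and $\mathcal J$ are compact. For $\mathcal I=[m,M]$ and an unrestricted student, $\mathcal J=(0,\infty)$, it takes the values in Table 1.*

| Loss | $f(u)$ | $K^2$ | Order of $K$ | Order of the constant in (1) |
|---|---|---|---|---|
| KL | $f_1(u)$ | $\kappa(M)=\frac{M\ln M-M+1}{M-1-\ln M}$ | $\sqrt{\ln(1/\gamma)}$ | $\ln(1/\gamma)$ |
| Reverse KL | $f_0(u)$ | $1/m$ | $\gamma^{-1/2}$ | $\gamma^{-1}$ |
| Jeffreys | $(u-1)\ln u$ | $1/m$, if $\kappa(M)\le1/m$ | $\gamma^{-1/2}$ | $\gamma^{-1}$ |
| Pearson $\chi^2$ | $(u-1)^2$ | $M$ | $\gamma^{-1/2}$ | $\gamma^{-1}$ |
| JS | $\frac u2\ln u-\frac{u+1}2\ln\frac{u+1}2$ | $1$ | $1$ | $\ln(1/\gamma)$ |
| Squared Hellinger | $(\sqrt u-1)^2$ | $1$ | $1$ | $\gamma^{-1/2}$ |

*Table 1: Optimal constants. The last two columns take $[m,M]=[\gamma,1/\gamma]$ with $\gamma\to0$, where the Jeffreys condition holds. The last column is the order of $\sup|f'|$ on this interval, which is the constant produced by the proof of (1). The last two rows recover known metric inequalities.*

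*Proof sketch.* Minkowski's inequality reduces (4) to a scalar inequality, and a rare class shows that the reduction loses nothing. We evaluate the supremum by comparing the derivatives of its numerator and denominator.

Inequality (4) gives
$$|b-a|\le K(\sqrt a+\sqrt b)\sqrt\varepsilon\qquad\text{and}\qquad|b-a|\le2K\sqrt{a\varepsilon}+K^2\varepsilon.\tag{5}$$
The proof of (1) uses bounded ratios. In that setting $a$ and $b$ are bounded, so (5) implies (1). When $a$ and $\varepsilon$ are small and comparable, (5) improves the order from $\sqrt\varepsilon$ to $\varepsilon$.

Positivity of softmax outputs does not by itself bound the ratios uniformly. The next result identifies the losses for which no such bound is needed.

**Theorem 4.2 (Proved in Appendix B.2).** *For regular $f$, the following are equivalent.*

1. *There is a constant $C$ such that $|b-a|\le C\sqrt\varepsilon$ for all problems.*
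2. *$K_f((0,\infty),(0,\infty))<\infty$.*
3. *There is a constant $C$ such that $|f'(u)|\le C|1-u^{-1/2}|$ for all $u>0$.*

*Proof sketch.* Small perturbations of a binary teacher give necessity. For sufficiency, we compare both sides of (4) with the Hellinger distance.

Thus the assumption-free form of (1) holds for JS and Hellinger, and fails for KL, reverse KL, Jeffreys and $\chi^2$. Among power divergences it holds exactly for $\frac12\le\alpha<1$. Boundedness of the divergence is not sufficient, as the orders $0<\alpha<\frac12$ show.

### 4.2 Exact Limitations of Power Divergence Losses

Theorem 4.1 gives the best inequality of the form (4). For power divergences we now find the best bounds of any form.

Let $f=f_\alpha$ and $0<m<1<M<\infty$. By convexity, the largest risk of a teacher with $t\in[m,M]$ is
$$a_{\max}=\frac{(1-m)f(M)+(M-1)f(m)}{M-m}.$$
The supremum of the divergence is $d(1\|0)$, which equals $\frac1{\alpha(1-\alpha)}$ for $0<\alpha<1$ and is infinite otherwise. For $0<a_0\le a_{\max}$ and $0<\varepsilon_0<d(1\|0)$, define
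$$L=\inf\{b:\ a\ge a_0,\ \varepsilon\le\varepsilon_0\},\qquad U=\sup\{b:\ a\le a_0,\ \varepsilon\le\varepsilon_0\}.$$
Both range over all problems with $t\in[m,M]$. The data distribution, the number of classes and the student are arbitrary.

**Theorem 4.3 (Proved in Appendix B.3).** *Let $\alpha\in\mathbb R$. Put $(\tau,\omega)=(M,1)$ if $\alpha\ge\frac12$, and $(\tau,\omega)=(m,0)$ if $\alpha<\frac12$. Let $r$ be the unique solution of $d(\tau r\|r)=a_0$, and put $q=\tau r$.*

1. *For every $\varepsilon_0$,*
$$L=\min\{d(p\|r):\ d(p\|q)\le\varepsilon_0\}.$$
2. *If $\varepsilon_0<d(\omega\|q)$, which always holds when $\alpha\le0$, then*
$$U=\max\{d(p\|r):\ d(p\|q)\le\varepsilon_0\}=d(p_+\|r),$$
*where $p_+$ is the solution of $d(p_+\|q)=\varepsilon_0$ between $q$ and $\omega$.*
3. *If $\varepsilon_0\ge d(\omega\|q)$, then $U=d(1\|\bar r)$. Here $\bar q$ solves $d(1\|\bar q)=\varepsilon_0$, and $\bar r$ is the smallest $z\in[\bar q/M,\bar q]$ with $d(\bar q\|z)\le a_0$. For $\alpha\ge\frac12$, $\bar r=\bar q/M$.*

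*Proof sketch.* We read Lagrange multipliers off the candidate binary problem and optimize the student separately for each value of $t$. If $u(t)$ is the optimal student-to-teacher ratio and $H(t)$ is the optimal value, then $H''(t)/f''(t)$ is a positive multiple of $u(t)^{2\alpha-1}$. This quotient is monotone, which makes a two-valued teacher extremal. The sign of $2\alpha-1$ selects the endpoint.

In parts 1 and 2, a single teacher permits both the largest gain and the largest loss, at every level of disagreement. For $\alpha>\frac12$ it overstates one class by the largest allowed factor. For $\alpha<\frac12$, which includes cross-entropy, it understates one class by the largest allowed factor. At $\alpha=\frac12$, these two parts reduce to the classical triangle inequality for the Bhattacharyya angle.

For example, take $f(u)=(u-1)^2$, so that $d(p\|q)=(p-q)^2/(q(1-q))$. Then
$$\sqrt L=\big(\sqrt{a_0}-\sqrt{\Lambda\varepsilon_0}\big)_+,\qquad\sqrt U=\sqrt{a_0}+\sqrt{\Lambda\varepsilon_0},\qquad\Lambda=M\Big(1-\frac{a_0}{M-1}\Big),$$
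where the formula for $U$ applies in the range of part 2.

### 4.3 Optimal Sample Complexity

The student is now chosen from $\mathcal G=\{g\circ h^s:g\in\mathcal F_s\}$, where $h^s$ is a fixed representation, using an i.i.d. sample $Z=(x_1,\dots,x_n)$. We make the boundedness used by Yao et al. (2025a) explicit: all probabilities output by $G^\star$, $G^w$ and the models in $\mathcal G$ are at least $\gamma>0$. For regular $f$, put
$$K=K_f([\gamma,1/\gamma],[\gamma,1/\gamma]),\qquad B=\max\{f(\gamma),f(1/\gamma)\}.$$
As in their analysis, $\mathcal C_{\mathcal F_s}$ controls the Rademacher complexity. With independent uniform signs $\sigma_{ji}$,
$$\mathcal R_n(\mathcal G):=\mathbb E\sup_{G\in\mathcal G}\frac1n\sum_{j=1}^n\sum_{i=1}^k\sigma_{ji}[G(x_j)]_i\le\sqrt{\frac{\mathcal C_{\mathcal F_s}}n}.$$
Suprema over $\mathcal G$ are assumed measurable.

**Corollary 4.1 (Proved in Appendix B.4).** *With probability at least $1-\delta$, every $G\in\mathcal G$ satisfies*
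$$|R_f(G,G^\star)-a|=\mathcal O\bigg(\sqrt{a\hat\varepsilon}+\hat\varepsilon+\sqrt{\frac{\mathcal C_{\mathcal F_s}}n}+\frac{\ln(2/\delta)}n\bigg),$$
*where $\hat\varepsilon=\hat R_f(G,G^w)$ and the constant depends only on $f$ and $\gamma$.*

**Theorem 4.4 (Proved in Appendix B.4).** *Let a possibly randomized algorithm select $G_\theta\in\mathcal G$ from $Z$, and put $\bar\varepsilon=\mathbb E_{\theta,Z}\hat R_f(G_\theta,G^w)$. Then*
$$\mathbb E_{\theta,Z}|R_f(G_\theta,G^\star)-a|\le\frac e{e-1}\bigg(2K\sqrt{a\bar\varepsilon}+K^2\bar\varepsilon+\frac{B\,I(\theta;Z)}n\bigg).$$

*Proof sketch.* We apply (5) at each training input and then concentrate the absolute loss difference itself. No square root is taken after the concentration step.

Corollary 4.1 and Theorem 4.2 of Yao et al. (2025a) have the terms $(\mathcal C_{\mathcal F_s}/n)^{1/4}$, $(\ln(1/\delta)/n)^{1/4}$ and $(I(\theta;Z)/n)^{1/4}$. The new orders cannot be improved.

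**Proposition 4.1 (Proved in Appendix B.5).** *Let $f$ be regular, $k=2$, $\gamma=\frac14$ and $a=d(\frac12\|\frac14)$. Let $0<C\le n/16$, and let $1\le N\le n$ be an integer. Each of the following holds for some data distribution, some teacher of risk $a$, some class $\mathcal G$, and some algorithm with zero training loss.*

1. *$\mathcal R_n(\mathcal G)\le\sqrt{C/n}$, and $b-a\ge2a\sqrt{C/n}$ for every sample.*
2. *$\mathcal R_n(\mathcal G)\le\sqrt N/n$, and $b-a\ge aN/(2n)$ with probability at least $2^{-N}$.*
3. *$I(\theta;Z)\le N\ln2$, and $\mathbb E[b-a]\ge aN/(4n)$.*

## 5 Conclusion

Under a regular $f$-divergence loss, disagreement controls the change in the square root of the risk, and the best constant is a scalar supremum. For power divergences, explicit two-class problems give the exact limits on what a student can gain or lose. The same analysis yields optimal orders for the complexity, confidence and information terms.

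## Limitations

For JS and Jeffreys divergence we obtain the constants in Table 1, but not the exact functions $L$ and $U$. Optimality is meant in the worst case, so a particular architecture or algorithm may obey stronger bounds. The finite-sample results still require a lower bound on predicted probabilities, and we have not optimized their dependence on it. We report no experiments.

# Appendix

## A Some Useful Lemmas

**Lemma A.1.** *For regular $f$ there is $c_f>0$ such that $tf(s/t)\ge c_f(\sqrt s-\sqrt t)^2$ for all $s,t>0$.*

*Proof.* The function $f(u)/(\sqrt u-1)^2$ is continuous and positive for $u\ne1$, and tends to $2f''(1)$ at $1$. By convexity, its lower limits at $0$ and $\infty$ are at least $f(1/2)>0$ and $f'(2)>0$, respectively. Hence its infimum is positive. Substitute $u=s/t$. ∎

**Lemma A.2.** *Let $\mathcal I$ be an interval containing its endpoint $\tau$, and let $t_2\in\mathcal I\setminus\{\tau\}$. Let $f\in C^2(\mathcal I)$ with $f''>0$. Suppose that $H'$ is locally Lipschitz and $H''=\rho f''$ almost everywhere, where $\rho\ge0$ is monotone. Then there are an affine function $\ell$ and a number $\mu\ge0$ such that $H=\ell+\mu f$ at $t_2$ and at $\tau$, and:*

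- *if $\rho$ is nondecreasing in the direction of $\tau$, then $H\le\ell+\mu f$ on $\mathcal I$;*
- *if $\rho$ is nonincreasing in the direction of $\tau$, then $H\ge\ell+\mu f$ on $\mathcal I$.*

*Proof.* Put
$$\mu=\frac{\int_{t_2}^\tau(\tau-z)\rho(z)f''(z)\,dz}{\int_{t_2}^\tau(\tau-z)f''(z)\,dz}\ge0.$$
Choose $\ell$ so that $g=H-\mu f-\ell$ satisfies $g(t_2)=g'(t_2)=0$. Taylor's formula gives $g(\tau)=0$.

Suppose that $\tau$ is the right endpoint and $\rho$ is nondecreasing. Since $\mu$ is a weighted mean of $\rho$ over $[t_2,\tau]$, there is $z_0\in[t_2,\tau]$ with $\rho\le\mu$ to its left and $\rho\ge\mu$ to its right. On $\mathcal I\cap(-\infty,z_0]$, the function $g$ is concave and lies below its tangent at $t_2$, so $g\le0$. On $[z_0,\tau]$ it is convex and nonpositive at both ends, so again $g\le0$. The other cases follow by reflecting the interval or changing the sign of $g$. ∎

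**Lemma A.3 (Maurer, 2016).** *If $\varphi_1,\dots,\varphi_n:\mathbb R^k\to\mathbb R$ are $L_0$-Lipschitz in the Euclidean norm, then for any fixed inputs $x_j$,*
$$\mathbb E\sup_{G\in\mathcal G}\sum_j\sigma_j\varphi_j(G(x_j))\le\sqrt2L_0\,\mathbb E\sup_{G\in\mathcal G}\sum_{j,i}\sigma_{ji}[G(x_j)]_i.$$

**Lemma A.4 (Bartlett et al., 2005, Theorem 3.3).** *Let $\mathcal H$ be a class of functions with values in $[0,B]$, and put $\mathcal R_n(\mathcal H)=\mathbb E\sup_h\frac1n\sum_j\sigma_jh(x_j)$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$\mathbb Eh\le\frac2n\sum_jh(x_j)+c_0\Big(\mathcal R_n(\mathcal H)+\frac{B\ln(1/\delta)}n\Big),$$
*where $c_0$ is an absolute constant.*

This is the cited theorem with the variance bound $\operatorname{Var}h\le B\,\mathbb Eh$ and the constant sub-root function $B\mathcal R_n(\mathcal H)$.

## B Main Proof

### B.1 Proof of Theorem 4.1

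**The inequality.** By (2), (3) and the triangle inequality in $L^2$,
$$|\sqrt b-\sqrt a|^2\le\mathbb E\big(\sqrt{f(s)}-\sqrt{f(t)}\big)^2\le K^2\,\mathbb E[tf(s/t)]=K^2\varepsilon.$$

**Optimality.** Fix distinct numbers $t\in\mathcal I$ and $s\in\mathcal J$, and consider the binary problem $(s\eta,t\eta,\eta)$ as $\eta\downarrow0$. All ratios on the second class are $1+\mathcal O(\eta)$. They are therefore admissible for small $\eta$, and
$$a=\eta f(t)+\mathcal O(\eta^2),\qquad b=\eta f(s)+\mathcal O(\eta^2),\qquad\varepsilon=\eta\,tf(s/t)+\mathcal O(\eta^2).$$
Hence $|\sqrt b-\sqrt a|/\sqrt\varepsilon$ tends to the quotient in (3).

**Finiteness.** The function $|f'|/(2\sqrt f)$ is continuous away from $1$ and has a finite limit at $1$. So $\sqrt f$ is Lipschitz on compact intervals, and Lemma A.1 bounds (3).

**Table 1: $\chi^2$, Hellinger and JS.** For $\chi^2$, the quotient in (3) is $\sqrt t\,\big||s-1|-|t-1|\big|/|s-t|\le\sqrt M$, with equality at $(s,t)=(1,M)$.

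For Hellinger and JS, $(s,t)\mapsto\sqrt{tf(s/t)}$ is a metric on $(0,\infty)$. This is immediate for Hellinger. For JS it is the scalar triangle inequality of Endres and Schindelin (2003). The quotient is therefore at most $1$, with equality at $t=1$.

**Table 1: the remaining losses.** For $f\in\{f_0,f_1\}$, put
$$\phi(u)=\operatorname{sgn}(u-1)\sqrt{f(u)},\qquad\phi_t(z)=\sqrt t\,\phi(z/t),\qquad W(u)=4u\phi'(u)^2=\frac{uf'(u)^2}{f(u)}.$$
The function $\phi$ is smooth with $\phi'>0$. We have $\phi_t(t)=0$ and $\phi'(z)/\phi_t'(z)=\sqrt{W(z)/W(z/t)}$. Hence the quotient in (3) is at most
$$Q_t(s):=\frac{\phi(s)-\phi(t)}{\phi_t(s)}=\frac{\int_t^s\sqrt{W(z)/W(z/t)}\,\phi_t'(z)\,dz}{\int_t^s\phi_t'(z)\,dz}.\tag{6}$$

*Reverse KL.* For $j=0,1$, the function
$$\frac{f_j(u)}{(u-1)^2}=\int_0^1(1-\xi)f_j''(1+\xi(u-1))\,d\xi$$
is decreasing. For $f=f_0$ we have
$$\frac1{uW(u)}=\frac{f_0(u)}{(u-1)^2},\qquad\frac1{W(u)}=\frac{f_1(1/u)}{(1/u-1)^2}.$$
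So $uW(u)$ increases and $W(u)$ decreases. It follows that $W(z)/W(z/t)\le\max\{1,1/t\}$, and (6) gives $K^2\le1/m$. Taking $t=m$ and $s\to0$ in (3) gives equality.

*KL.* The function $\Psi(y)=\int_0^1(1-\xi)e^{\xi y}\,d\xi$ is increasing and log-convex, and $W(e^y)=1/\Psi(-y)$. Thus $W$ increases, which gives $Q_t\le1$ for $t\le1$.

For $t>1$, log-convexity shows that $W(z)/W(z/t)$ is nonincreasing in $z$. The weighted mean $Q_t(s)$ is then nonincreasing in $s$. So for $s\ge1$,
$$Q_t(s)^2\le Q_t(1)^2=f_1(t)/f_0(t)=\kappa(t).$$
For $s<1<t$, the squared numerator in (3) is at most $\max\{f_1(s),f_1(t)\}$, while
$$tf_1(s/t)=f_1(s)+t-1-s\ln t\ge f_1(s)+f_0(t).$$
The squared quotient is therefore at most $\max\{1,\kappa(t)\}$.

Finally, $\kappa(e^y)=\int_0^1\xi e^{\xi y}d\xi\big/\int_0^1(1-\xi)e^{\xi y}d\xi$. This equals $1$ at $y=0$ and increases, because exponential tilting increases the mean of $\xi$. Hence $K^2\le\kappa(M)$, with equality at $(s,t)=(1,M)$.

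*Jeffreys.* Here $f=f_0+f_1$. The triangle inequality for the vector $(\sqrt{f_0},\sqrt{f_1})$ gives $K^2\le\max\{1/m,\kappa(M)\}$. Taking $t=m$ and $s\to0$ gives $K^2\ge1/m$. The condition in the table holds whenever $M\le1/m$. Indeed, $f_1''\le Mf_0''$ on $[1,M]$, so $\kappa(M)\le M$. ∎

### B.2 Proof of Theorem 4.2

**3 implies 2 and 1.** Lemma A.1 gives $|(\sqrt f)'(u)|\le C/(2\sqrt{c_fu})$ for $u\ne1$. Integrating and using the lemma again,
$$|\sqrt{f(s)}-\sqrt{f(t)}|\le\frac C{\sqrt{c_f}}|\sqrt s-\sqrt t|\le\frac C{c_f}\sqrt{tf(s/t)}.$$
This proves statement 2. At $t=1$, the first inequality gives $f(s)\le C^2(1+s)/c_f$. Hence $a,b\le2C^2/c_f$, and (5) proves statement 1.

**2 implies 3.** Letting $s\to t\ne1$ in (3) gives $|(\sqrt f)'(t)|\le K\sqrt{f''(1)/(2t)}$. Integration from $1$ gives $\sqrt{f(t)}\le K\sqrt{2f''(1)}\,|\sqrt t-1|$. Multiplying the two bounds yields $|f'(t)|\le2K^2f''(1)|1-t^{-1/2}|$.

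**1 implies 3.** Apply statement 1 to the binary problem $(q+\eta,q,r)$ and let $\eta\to0$. This gives
$$\Big|f'\Big(\frac qr\Big)-f'\Big(\frac{1-q}{1-r}\Big)\Big|\le C\sqrt{\frac{f''(1)}{2q(1-q)}}.$$
The two derivatives have opposite signs, so the same bound holds for $|f'(q/r)|$. Taking $(q,r)=(\frac12,\frac1{2u})$ bounds $f'(u)$ for $u\ge1$. Taking $(q,r)=(\frac u2,\frac12)$ bounds $\sqrt u\,|f'(u)|$ for $u\le1$. Together with $f'(u)=\mathcal O(|u-1|)$ near $1$, these bounds prove statement 3. ∎

### B.3 Proof of Theorem 4.3

Throughout, $f=f_\alpha$. Its derivative is $f'(u)=(u^{\alpha-1}-1)/(\alpha-1)$, or $\ln u$ when $\alpha=1$. Consequently
$$f'(tu)=f'(t)+t^{\alpha-1}f'(u),\qquad uf'(u)=\alpha f(u)+u-1.\tag{7}$$
We also use that $d$ is jointly convex and increases strictly when either argument moves away from the other.

**Lemma B.1 (Binary comparison).** *Let $p,q,r\in(0,1)$ and $\tau=q/r$. Assume one of the following:*

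- *$\alpha\ge\frac12$, $\tau>1$ and $\mathcal I=(0,\tau]$;*
- *$\alpha<\frac12$, $\tau<1$ and $\mathcal I=[\tau,\infty)$.*

*Consider any problem with $t\in\mathcal I$ and $\varepsilon\le d(p\|q)$.*

*(L) If $p$ is strictly between $r$ and $q$, and $a\ge d(q\|r)$, then $b\ge d(p\|r)$.*

*(U) If $q$ is strictly between $r$ and $p$, and $a\le d(q\|r)$, then $b\le d(p\|r)$.*

*Proof.* **Step 1: multipliers.** Put
$$t_1=\frac qr,\qquad t_2=\frac{1-q}{1-r},\qquad u_1=\frac pq,\qquad u_2=\frac{1-p}{1-q}.$$
The differences $t_1-t_2$, $u_1-u_2$ and $t_1u_1-t_2u_2$ have the signs of $q-r$, $p-q$ and $p-r$, respectively. Define $\lambda$ and $\nu$ by
$$f'(t_ju_j)+\lambda f'(u_j)=\nu\qquad(j=1,2).\tag{8}$$
Then
$$\lambda=-\frac{f'(t_1u_1)-f'(t_2u_2)}{f'(u_1)-f'(u_2)},$$
which is positive in case (L) and negative in case (U). Set
$$F(t,u)=f(tu)+\lambda tf(u)-\nu tu,\qquad\beta(t)=t^{\alpha-1}+\lambda,\qquad c=1+\lambda+(\alpha-1)\nu.$$
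Differentiation gives
$$\frac{\partial_uF}t=\begin{cases}\dfrac{\beta(t)u^{\alpha-1}-c}{\alpha-1},&\alpha\ne1,\\[2mm] \ln t+c\ln u-\nu,&\alpha=1,\end{cases}\qquad\qquad\partial_u^2F=t\beta(t)u^{\alpha-2}.\tag{9}$$
Every stationary point in $u$ satisfies $\beta(t)u^{\alpha-1}=c$. This also holds for $\alpha=1$, where $\beta\equiv c$. By (8), both $(t_1,u_1)$ and $(t_2,u_2)$ are stationary.

By (7) and (8),
$$\beta(t_1)\big(f'(u_1)-f'(u_2)\big)=f'(t_2u_2)-f'(t_1u_2).$$
So $\beta(t_1)$, and hence $c$, has the sign of $-(q-r)(p-q)$. This is the sign of $\lambda$ in both cases. Therefore $\lambda/c>0$.

**Step 2: optimizing the student.** Suppose that $\beta(t)$ has the sign of $c$. By (9), $F(t,\cdot)$ has a unique stationary point $u(t)>0$. It is the global minimizer in case (L) and the global maximizer in case (U). Implicit differentiation gives
$$u'(t)=-\frac{u(t)\,t^{\alpha-2}}{\beta(t)}.$$
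Put $H(t)=F(t,u(t))$ and abbreviate $u=u(t)$. By stationarity,
$$H'(t)=uf'(tu)+\lambda f(u)-\nu u=\lambda\big(f(u)-uf'(u)\big).$$
Differentiating again and using $\beta u^{\alpha-1}=c$ gives the key identity
$$H''(t)=-\lambda u^{\alpha-1}u'(t)=\rho(t)f''(t),\qquad\rho(t)=\frac\lambda c\,u(t)^{2\alpha-1}>0.\tag{10}$$

In case (L), $\beta>0$ everywhere and $u$ decreases. Thus $\rho$ is nonincreasing if $\alpha\ge\frac12$ and nondecreasing if $\alpha<\frac12$. Either way, it is nonincreasing in the direction of $\tau$.

In case (U), first suppose that $\alpha\ge1$ or $\alpha<\frac12$. Then $\beta\le\beta(\tau)<0$ on $\mathcal I$. So $u$ increases, and $\rho$ is nondecreasing in the direction of $\tau$.

Now consider case (U) with $\frac12\le\alpha<1$. Here $\beta(t)<0$ exactly when $t>t_0:=|\lambda|^{1/(\alpha-1)}$, and this range contains $t_1$ and $t_2$. On it, $u$ increases and $\rho$ is nondecreasing. For $t\le t_0$, (9) gives $\partial_uF<0$, so we define
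$$H(t)=\sup_{u>0}F(t,u)=(1+\lambda t)f(0),\qquad\rho(t)=0,$$
where $f(0)=1/\alpha$. As $t\downarrow t_0$, we have $u(t)=(\beta(t)/c)^{1/(1-\alpha)}\to0$, so $H$ and $H'$ are continuous at $t_0$. Hence $H'$ is locally Lipschitz, $H''=\rho f''$ away from $t_0$, and $\rho$ is nondecreasing on all of $\mathcal I$.

**Step 3: optimizing the teacher.** Lemma A.2 provides an affine function $\ell$ and a number $\mu\ge0$. In case (L),
$$F(t,u)\ge H(t)\ge\ell(t)+\mu f(t)\qquad(t\in\mathcal I,\ u>0).$$
In case (U), both inequalities are reversed. In both cases, equality holds at $(t_1,u_1)$ and $(t_2,u_2)$.

Substitute $u=s/t$ and take expectations, using (2) and $\mathbb Es=\mathbb Et=1$. In case (L) this gives
$$b\ge\nu+\ell(1)+\mu a-\lambda\varepsilon,$$
and in case (U) it gives the reverse inequality. Equality holds for the binary problem $(p,q,r)$, so the right side equals
$$d(p\|r)+\mu\big(a-d(q\|r)\big)+\lambda\big(d(p\|q)-\varepsilon\big).$$
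The last two terms are nonnegative in case (L) and nonpositive in case (U). ∎

*Proof of Theorem 4.3.* The function $z\mapsto d(\tau z\|z)$ is convex, tends to $0$ at $0$, and is positive for $z>0$. It is therefore strictly increasing. It reaches $a_{\max}$ when $(1-\tau z)/(1-z)$ reaches the endpoint of $[m,M]$ other than $\tau$. So $r$ exists and is unique, and both ratios of the binary teacher $(q,r)$ lie in $[m,M]$.

**Part 1.** If $\varepsilon_0\ge d(r\|q)$, the choice $p=r$ shows that both sides are zero. Otherwise some $p_-$ strictly between $r$ and $q$ satisfies $d(p_-\|q)=\varepsilon_0$. Lemma B.1(L) gives $L\ge d(p_-\|r)$, and the binary problem $(p_-,q,r)$ attains this value.

**Part 2.** The point $p_+$ lies strictly between $q$ and $\omega$. Lemma B.1(U) gives $U\le d(p_+\|r)$, and the binary problem $(p_+,q,r)$ attains this value. For $\alpha\le0$ we have $d(0\|q)=\infty$, so this part always applies.

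**Part 3, lower bound on $U$.** Here $\alpha>0$ and $d(1\|z)=f'(1/z)/\alpha$, so $\bar q\in(0,1)$ is well defined. We check that the teacher $(\bar q,\bar r)$ is admissible. By construction its risk is at most $a_0$, its first ratio lies in $[1,M]$, and its second ratio is at most $1$. It remains to show that the second ratio is at least $m$.

If $\alpha\ge\frac12$, then $\varepsilon_0\ge d(1\|q)$ gives $\bar q\le q$. Hence $d(\bar q\|\bar q/M)\le a_0$ and $\bar r=\bar q/M$. The second ratio is then at least $(1-q)/(1-r)\ge m$.

If $\alpha<\frac12$, then $\varepsilon_0\ge d(0\|q)$ gives $1-\bar q\ge q=mr$. Suppose that $1-\bar q<m(1-\bar r)$. Then $1-\bar r>r$, and we obtain the contradiction
$$a_0\ge d(1-\bar q\,\|\,1-\bar r)>d(m(1-\bar r)\,\|\,1-\bar r)>d(mr\|r)=a_0.$$

So the teacher is admissible in both cases. The binary problems $(p,\bar q,\bar r)$ with $p\uparrow1$ show that $U\ge d(1\|\bar r)$.

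**Part 3, upper bound on $U$.** Take any problem in the definition of $U$, and put $u=s/t$. By (7) and $t\le M$,
$$\begin{aligned}\alpha b=\mathbb E[sf'(tu)]&\le\mathbb E[sf'(Mu)]=f'(M)+M^{\alpha-1}\alpha\varepsilon\\&\le f'(M)+M^{\alpha-1}f'(1/\bar q)=f'(M/\bar q).\end{aligned}$$
Thus $b\le d(1\|\bar q/M)$. This settles the case $\bar r=\bar q/M$.

In the remaining case, $0<\alpha<\frac12$ and $d(\bar q\|\bar r)=a_0$. We exchange the roles of student and truth, using
$$R_{f_\alpha}(G,G')=R_{f_{1-\alpha}}(G',G).$$
Below, $d$ still refers to the order $\alpha$, and it is continuous on $[0,1]^2$.

Let $G_N=(1-\frac1N)G^{sw}+\frac1NG^w$. Consider the problem of order $1-\alpha>\frac12$ with truth $G_N$, teacher $G^w$ and student $G^\star$. Its teacher ratio is at most $N$. Its teacher risk is $R_f(G_N,G^w)\le\varepsilon_0$, by convexity. Its disagreement is $R_f(G^w,G^\star)\le a_0$.

Since $\varepsilon_0<d(0\|1)$, for large $N$ there is $q_N\in(0,1)$ with $d(q_N/N\|q_N)=\varepsilon_0$. Every limit point $z$ of $(q_N)$ satisfies $d(0\|z)=\varepsilon_0$, so $q_N\to1-\bar q$. Moreover,
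$$a_0=d(1-\bar q\,\|\,1-\bar r)<d(1-\bar q\,\|\,1).$$
So for large $N$ there is $p_N\in(q_N,1)$ with $d(q_N\|p_N)=a_0$, and the same limit-point argument gives $p_N\to1-\bar r$.

Apply Lemma B.1(U) at order $1-\alpha$ with the triple $(p_N,q_N,q_N/N)$. It gives
$$R_f(G_N,G^\star)\le d(q_N/N\,\|\,p_N)\longrightarrow d(0\|1-\bar r)=d(1\|\bar r).$$
By Fatou's lemma, $b\le\liminf_NR_f(G_N,G^\star)\le d(1\|\bar r)$. ∎

### B.4 Proofs of Corollary 4.1 and Theorem 4.4

Put
$$A(x)=\mathrm D_f(G^w(x)\|G^\star(x)),\qquad\Delta_G(x)=\big|\mathrm D_f(G(x)\|G^\star(x))-A(x)\big|.$$
Both take values in $[0,B]$, and $|R_f(G,G^\star)-a|\le\mathbb E_x\Delta_G$. Let $\hat a$ and $\hat\Delta_G$ be their sample means. Apply (5) to the point mass at each $x_j$, average over $j$, and use the Cauchy–Schwarz inequality. This gives
$$\hat\Delta_G\le2K\sqrt{\hat a\hat\varepsilon}+K^2\hat\varepsilon.\tag{11}$$

*Proof of Corollary 4.1.* As a function of $G(x)\in[\gamma,1]^k$, the quantity $\Delta_G(x)$ is Lipschitz with constant $\sqrt k\sup_{[\gamma,1/\gamma]}|f'|$. Composing with the projection onto this cube extends it to $\mathbb R^k$ with the same constant. Since $k\le1/\gamma$, Lemmas A.3 and A.4 show that with probability at least $1-\delta/2$, all $G\in\mathcal G$ satisfy
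$$\mathbb E_x\Delta_G\le2\hat\Delta_G+\mathcal O\Big(\mathcal R_n(\mathcal G)+\frac{\ln(2/\delta)}n\Big).$$

Next, $e^y\le1+2y$ on $[0,1]$, so $\mathbb Ee^{n(\hat a-2a)/B}\le1$. By Markov's inequality, $\hat a\le2a+B\ln(2/\delta)/n$ with probability at least $1-\delta/2$. On this event,
$$\sqrt{\hat a\hat\varepsilon}\le\sqrt{2a\hat\varepsilon}+\frac{\hat\varepsilon}2+\frac{B\ln(2/\delta)}{2n}.$$
Combining the two events with (11) proves the claim. ∎

*Proof of Theorem 4.4.* Put
$$V(\theta,Z)=\frac nB\Big((1-e^{-1})\,\mathbb E_x\Delta_{G_\theta}-\hat\Delta_{G_\theta}\Big).$$
Since $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$, we have $\mathbb E_Ze^{V(\theta,Z)}\le1$ for each fixed $\theta$. Apply the Donsker–Varadhan inequality
$$\mathbb E_PV\le\mathrm D_{\mathrm{KL}}(P\|Q)+\ln\mathbb E_Qe^V,$$
where $P$ is the joint law of $(\theta,Z)$ and $Q$ is the product of its marginals. It yields
$$(1-e^{-1})\,\mathbb E_\theta\mathbb E_x\Delta_{G_\theta}\le\mathbb E_{\theta,Z}\hat\Delta_{G_\theta}+\frac{B\,I(\theta;Z)}n.$$
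By (11), the Cauchy–Schwarz inequality and $\mathbb E\hat a=a$, the first term on the right is at most $2K\sqrt{a\bar\varepsilon}+K^2\bar\varepsilon$. ∎

### B.5 Proof of Proposition 4.1

Let $x$ be uniform on $\{1,\dots,2n\}$, and describe each model by the probability it assigns to the first class. Take $G^\star\equiv\frac14$ and $G^w\equiv\frac12$. For a set $S$ of inputs and $0<\eta\le\frac14$, let $G_S(x)=\frac12+\eta\mathbf 1\{x\in S\}$.

Convexity of $p\mapsto d(p\|\frac14)$ gives $d(\frac12+\eta\|\frac14)\ge a+4a\eta$. Hence
$$R_f(G_S,G^\star)-a\ge2a\eta|S|/n.\tag{12}$$
If $S$ contains no training input, then $G_S$ has zero training loss.

**Part 1.** Take $\eta=\sqrt{C/n}$, and let $\mathcal G$ consist of all the $G_S$. Then
$$\mathcal R_n(\mathcal G)\le\eta\,\mathbb E(\sigma_{11}-\sigma_{12})_+=\eta/2.$$
Let the algorithm choose $S$ to be the set of unseen inputs. Then $|S|\ge n$, and (12) gives the claim.

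**Part 2.** Take $\eta=\frac14$, $S_0=\{1,\dots,N\}$ and $\mathcal G=\{G_\emptyset,G_{S_0}\}$. The sum $Y=\sum_j(\sigma_{j1}-\sigma_{j2})\mathbf 1\{x_j\in S_0\}$ has second moment $N$, so
$$\mathcal R_n(\mathcal G)=\frac{\mathbb EY_+}{4n}\le\frac{\sqrt N}n.$$
Let the algorithm return $G_{S_0}$ if the sample misses $S_0$, and $G_\emptyset$ otherwise. The first event has probability $(1-\frac N{2n})^n\ge2^{-N}$, because $1-y\ge4^{-y}$ on $[0,\frac12]$. On this event, (12) gives $b-a\ge aN/(2n)$.

**Part 3.** Take $\eta=\frac14$ and $\mathcal G=\{G_S:S\subseteq S_0\}$, and let $\theta=S$ be the set of unseen inputs in $S_0$. Since $\theta$ takes at most $2^N$ values, $I(\theta;Z)\le N\ln2$. Moreover, $\mathbb E|S|=N(1-\frac1{2n})^n\ge N/2$. Taking expectations in (12) gives $\mathbb E[b-a]\ge aN/(4n)$. ∎
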